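# Kernel Density Decision Trees Are Minimax for Lipschitz Regression, at a Sharp Cost in Leaves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel density decision tree (KDDT) is grown by running CART on a kernel density estimate in place of the sample. We determine its worst-case accuracy, and the size it needs to reach that accuracy, for the box kernel reflected at the boundary of $[0,1]^p$. Suppose that $p$ is fixed, the responses are bounded with conditional variance bounded below, and the features have a Lipschitz density bounded below. With a suitable bandwidth and minimum leaf mass, the greedy tree estimates every Lipschitz regression function at the minimax sup-norm rate $(\log n/n)^{1/(p+2)}$. No condition on additivity, impurity decrease or cell shape is needed. Up to logarithms the tree has $n^{\theta_p}$ leaves, where
$$\theta_p=\frac{p(p+3)}{4(p+2)}.$$
For $p\ge2$ and this bandwidth, no stopping or pruning rule lowers the exponent in the worst case. The original rule of unit leaf mass is therefore minimax at this bandwidth exactly when $p\le3$. For $p\ge6$, that rule is not consistent uniformly over Lipschitz functions for any bandwidth $h\to0$ with $nh^p/\log n\to\infty$. Finally, for uniform features and sparse Lipschitz functions with sufficient impurity decrease, a gain threshold gives the error bound of a kernel smoother that knows the relevant features, up to a logarithm.

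## 1 INTRODUCTION

Greedy decision trees are simple to fit and hard to analyze. CART (Breiman et al., 1984) judges one split at a time, so it can overlook an interaction that no single feature reveals. Where the signal is weak, it also tends to cut off a few points and average them. Known convergence rates avoid these failures by restricting the regression function or by constraining the splits.

Anonymous (n.d.) proposed a different remedy. A KDDT replaces each training point by a kernel and applies the ordinary gain criterion to the resulting distribution. In their experiments, a box kernel and a minimum leaf mass of one gave single trees that beat CART on all twelve datasets and sometimes beat forests. They suggested that the method joins the local accuracy of density-based prediction with the resistance of trees to high dimension. They did not prove a statistical guarantee.

Accuracy alone is not the difficult part. The box-kernel Nadaraya–Watson estimator is constant on a grid with up to $(2n+1)^p$ cells, so a large enough tree can represent it. The question is whether greedy splitting gets there before the stopping rule intervenes. A strong feature can attract split after split, long after the cell is narrower than the bandwidth, while another feature is never examined.

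We answer this question with matching bounds. The mechanism is that *sampling noise forces exploration*. Uniformly over the cells that can arise, any side that is still wide offers a split with a certain minimum gain. A narrow side eventually cannot compete with that gain. This noise floor rises as features are narrowed, and the $k$th feature to be narrowed stops at width about $(nh^k)^{-1/2}$. Multiplying these widths gives the size of the tree. We also construct a regression function that forces all of these widths in turn.

Our contributions, for the reflected box kernel, are:

- The exact minimax sup-norm rate for a greedy KDDT over the whole Lipschitz class, under conditions (A1) and (A2) below on the design and the noise (Theorem 1).
- A lower bound on tree size, valid for every stopping or pruning rule, that matches Theorem 1 up to logarithms (Theorem 2).
- The critical dimension for the unit-mass rule at the minimax bandwidth (Corollary 4).
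- A sparse, high-dimensional bound under uniform features and sufficient impurity decrease, which exploits smoothness beyond Lipschitz (Theorem 3).

## 2 RELATED WORK

CART is consistent for additive models (Scornet et al., 2015; Klusowski & Tian, 2024). It has polynomial rates under the sufficient impurity decrease (SID) condition (Chi et al., 2022; Mazumder & Wang, 2023), with exponents that depend on the SID constant. Xu, Cai & Tan (2026) obtain pointwise minimax rates, up to logarithms, for Hölder exponents at most one, under SID and further structural conditions. In the other direction, the sup-norm error of CART-type trees can decay more slowly than any power of $n$ even for a constant function (Cattaneo et al., 2025). Hidden interactions can require exponentially many samples in high dimension (Tan et al., 2024).

Near-minimax rates without such conditions are known for other constructions. These include globally optimal trees (Xu, Ghosh & Tan, 2026), trees constrained to have regular cells (Bettinger et al., 2026), Mondrian forests (Mourtada et al., 2020) and Bayesian soft ensembles (Linero & Yang, 2018). Our splits maximize the gain subject only to a minimum mass, and our cells can be extremely elongated. Fitting a tree to an unlimited synthetic sample goes back to Craven & Shavlik (1995) and Breiman & Shang (1996). We know of no earlier sharp size bound for such a tree.

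Several ingredients have precedents. Convexity of the gain between change points is used by Anonymous (n.d.) and is related to the boundary-point argument of Fayyad & Irani (1992). Using optimality of a split to control its balance appears in Klusowski (2020) and Xu, Cai & Tan (2026). Theorem 3 follows the latter paper in stopping at the noise floor and then applying SID. Distracting a greedy tree with features of little use is a standard route to size lower bounds (Blanc et al., 2020). The uniform lower bound on the gain and the staged construction that matches it are, to our knowledge, new.

## 3 METHODS

The data $(X_i,Y_i)$, $i\le n$, are i.i.d. in $[0,1]^p\times[-1,1]$, and $f(x)=\mathbb E[Y\mid X=x]$. Distances use the maximum norm, $|A|$ is volume, and $\|\cdot\|_2$ refers to Lebesgue measure. For a fixed $B\ge2$ we consider two conditions.

- **(A1)** $X$ has a density $d$ with $1/B\le d\le B$, and both $d$ and $f$ are $B$-Lipschitz.
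- **(A2)** $\operatorname{Var}(Y\mid X)\ge1/B$.

Let $h\le1/100$ and let $U$ be uniform on $[-h,h]^p$. The kernel at $x$ is the law of $x+U$ reflected into the cube. Its density is $K(z,x)=\prod_jk(z_j,x_j)$, where
$$k(z,x)=\tfrac1{2h}\big(\mathbf 1\{|z-x|\le h\}+\mathbf 1\{z+x\le h\}+\mathbf 1\{2-z-x\le h\}\big).$$
This is the box kernel with a boundary correction, which the KDDT formalism permits. It is symmetric in $z$ and $x$. Write $\bar\varphi(z)=\int K(z,x)\varphi(x)\,dx$. This smoothing preserves constants and integrals, and does not increase Lipschitz constants.

### 3.1 FITTING AND PREDICTION

A box $A$ has memberships, mass and value
$$u_i(A)=\int_AK(z,X_i)\,dz,\qquad w(A)=\sum_iu_i(A),\qquad v(A)=\frac{\sum_iY_iu_i(A)}{w(A)}.$$
A split of $A$ into $A_L$ and $A_R$ has *score*
$$\hat\psi=\frac{\sqrt{w(A_L)w(A_R)}}{w(A)}\,|v(A_L)-v(A_R)|,$$
taken to be zero if a child has no mass. The square of the score is the KDDT gain for squared loss. For binary labels it is proportional to the Gini gain.

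Given a minimum mass $m>0$, a split is *admissible* if both children have mass at least $m$. Starting from the cube, the algorithm takes an admissible split of largest score. It stops when no admissible split has positive score. For $m\le n$ the tree has at most $n/m$ leaves.

Each $k(\cdot,X_{ij})$ has at most two change points. Between consecutive change points the gain is convex in the threshold. Indeed, up to constants it is a sum of two terms $S^2/w$ with $S$ and $w$ affine. So a positive unconstrained maximum is attained at a change point (Anonymous, n.d., Theorem 1). Ties are resolved in favor of change points.

The prediction $T(x)$ is the value of the leaf containing $x$. Using the fitting kernel as a prediction kernel gives $\bar T(x)$. A *pruning* is any subtree with the same root and node values, so the term also covers early stopping.

### 3.2 MINIMAX ACCURACY

**Theorem 1.** *Fix $p$ and $B$, and assume (A1) and (A2). Let*
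$$h=\Big(\frac{\log n}n\Big)^{1/(p+2)},\qquad 0<m\le m_*:=\frac{n\,h^{p(p+3)/4}}{(\log n)^{7p+1}}.$$
*For $n\ge n_0(p,B)$, with probability at least $1-2/n$, every side of every leaf is shorter than $h/\log^2n$, and*
$$\|T-f\|_\infty+\|\bar T-f\|_\infty\le Ch,\qquad\|T-\hat f_{\rm NW}\|_\infty\le Ch/\log n.$$
*Here $C=C(p,B)$ and $\hat f_{\rm NW}(x)=\sum_iY_iK(x,X_i)/\sum_iK(x,X_i)$.*

The proof is in Appendix B. The rate $h$ is minimax in sup norm, including its logarithm (Stone, 1982). The same data choose the splits and the values. Taking $m=m_*$ gives at most $h^{-p(p+3)/4}(\log n)^{7p+1}=n^{\theta_p+o(1)}$ leaves.

### 3.3 THE NUMBER OF LEAVES

A histogram achieves the same rate with $h^{-p}$ cells. The next theorem shows that the extra factor $h^{-p(p-1)/4}$ is a real cost of greedy splitting. Put
$$\sigma_k=\sqrt{\frac{\log n}{nh^k}}.$$

**Theorem 2.** *For each $p\ge2$ there are $c,h_0,\varepsilon_0>0$ with the following property. Let $n\ge2$, $h\le h_0$ and $\sigma_p\le\varepsilon\le\varepsilon_0$. There is a $1$-Lipschitz $f$ with $|f|\le1/2$, depending on $n$, $h$ and $\varepsilon$, such that the following holds for uniform $X$ and $Y\in\{-1,1\}$ with regression function $f$. With probability at least $1-1/n$, for every $m>0$, every pruning of the KDDT with at most*
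$$\frac{c}{\varepsilon\,(\varepsilon^2+\sigma_{p-1})\,\sigma_1\cdots\sigma_{p-2}}$$
*leaves has $\|T-f\|_2\ge c\varepsilon$ and $\|\bar T-f\|_2\ge c\varepsilon$.*

The proof is in Appendix C. These distributions satisfy (A1) and (A2). At the bandwidth of Theorem 1 we have $\sigma_k=h^{(p+2-k)/2}$. For $h\le\varepsilon\le h^{3/4}$, the leaf bound is then of order $(h/\varepsilon)\,h^{-p(p+3)/4}$. So an error of $O(h)$, even in $L^2$, requires $\Omega(h^{-p(p+3)/4})$ leaves in the worst case.

### 3.4 SELECTING FEATURES

For a function $\varphi$ and a split with volume fraction $q=|A_L|/|A|$, the population score is
$$\psi_\varphi=\sqrt{q(1-q)}\,\big|\operatorname{mean}_{A_L}\varphi-\operatorname{mean}_{A_R}\varphi\big|.$$
For uniform $X$, SID with constant $\lambda\in(0,1]$ means that $\sup\psi_f^2\ge\lambda\operatorname{Var}(f(X)\mid X\in A)$ for every box $A$. The supremum is over the splits of $A$.

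**Theorem 3.** *Let $X$ be uniform and $|Y|\le1$. Let $f$ be $B$-Lipschitz, depend on $s$ unknown features, and satisfy SID with constant $\lambda$. There are $C_0$ and $C$, depending only on $s$ and $B$, such that the following holds. Set*
$$\tau=C_0\sqrt{\frac{\log(np)}{nh^s}},$$
*and suppose $\tau^2\le h$. Grow the KDDT with no minimum mass, splitting a node exactly when its best score exceeds $\tau$. With probability at least $1-1/n$, the tree uses only relevant features, has at most $(C/\tau)^s$ leaves, and satisfies*
$$\|T-f\|_2\le C\lambda^{-1/2}\big(\|\bar f-f\|_2+\tau\big).$$

The proof is in Appendix D. If $f$ is $\beta$-Hölder with $1\le\beta\le3/2$, then $\|\bar f-f\|_2=O(h^\beta)$. This follows from Taylor expansion in the interior and an $O(h)$ error on a boundary strip of volume $O(h)$. The bound extends to $\beta\le2$ if the normal derivatives vanish on the boundary.

When $\log p=o(n)$, the choice $h=(\log(np)/n)^{1/(2\beta+s)}$ therefore gives error
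$$O\big(\lambda^{-1/2}(\log(np)/n)^{\beta/(2\beta+s)}\big).$$
The exponent is the minimax exponent in $s$ dimensions and does not depend on $\lambda$. For $\beta>1$ it exceeds $1/(s+2)$, which is the limit for trees with honest leaf averages even on linear functions (Tan et al., 2022).

## 4 THE UNIT-MASS RULE

The experiments of Anonymous (n.d.) use $m=1$, which allows at most $n$ leaves. Table 1 compares this budget with the required size.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| histogram cells, $p/(p+2)$ | 1/3 | 1/2 | 3/5 | 2/3 | 5/7 | 3/4 |
| KDDT leaves, $\theta_p$ | 1/3 | 5/8 | 9/10 | 7/6 | 10/7 | 27/16 |
| minimum mass $m_*$, $1-\theta_p$ | 2/3 | 3/8 | 1/10 | −1/6 | −3/7 | −11/16 |

Table 1: Exponents of $n$ at the minimax bandwidth.

**Corollary 4.** *Take $m=1$, and consider the worst case over distributions satisfying (A1) and (A2). With probability tending to one, the following hold for both $T$ and $\bar T$.*

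*(a) If $p\le3$ and $h=(\log n/n)^{1/(p+2)}$, the sup-norm error is $O(h)$.*

*(b) If $p\ge4$ and $h=n^{-1/(p+2)+o(1)}$, the $L^2$ error is at least $n^{-3/(4(p+2))-o(1)}$.*

*(c) If $p\ge6$, $h\to0$ and $nh^p/\log n\to\infty$, the $L^2$ error is at least a positive constant.*

*Parts (b) and (c) also hold after any pruning.*

*Proof.* For (a), $\theta_p<1$ gives $m_*\to\infty$, so Theorem 1 applies.

For (b), take $\varepsilon=\sigma_{p-1}^{1/2}=n^{-3/(4(p+2))+o(1)}$ in Theorem 2. The leaf bound is $n^{\theta_p-1/(4(p+2))+o(1)}$, which exceeds $n$.

For (c), take $\varepsilon=\varepsilon_0$. Eventually $h\ge(\log n/n)^{1/p}$, so $\sigma_k^{-2}\ge(n/\log n)^{1-k/p}$. The leaf bound is then at least a constant times $(n/\log n)^{(p-2)(p+1)/(4p)}$. This exponent exceeds one for $p\ge6$. ∎

## 5 DISCUSSION

Kernel fitting separates the size of a cell from the variance of its value. A leaf of tiny mass still averages about $nh^p$ responses, so it does no statistical harm. The danger lies in stopping too soon. A mass of one is a natural limit for a tree fitted to points, but for $p\ge4$ the worst case calls for leaves that hold a vanishing fraction of one sample. Under SID and uniform features, a gain threshold removes this waste and selects features as well.

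The results have limits. They concern the reflected box kernel, and the proof of Theorem 1 uses noisy labels. The lower bound is a worst case over functions that vary with $n$, so it does not conflict with good performance on particular datasets. We have not optimized the power of the logarithm in $m_*$. We also leave open whether some bandwidth makes the unit-mass rule uniformly consistent for $p=4$ or $p=5$.

## REPRODUCIBILITY STATEMENT

This paper contains no experiments. The appendices give complete proofs, using Bernstein's inequality and the Berry–Esseen theorem as the only external tools.

## REFERENCES

Anonymous. Kernel density decision trees. Manuscript under double-blind review, n.d.

J. Bettinger, F. Portier, and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

G. Blanc, J. Lange, and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. *ITCS*, 2020.

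L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

L. Breiman and N. Shang. Born again trees. Technical report, UC Berkeley, 1996.

M. Cattaneo, J. Klusowski, and R. Yu. Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381, 2025.

C.-M. Chi, P. Vossler, Y. Fan, and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 2022.

M. Craven and J. Shavlik. Extracting tree-structured representations of trained networks. *NIPS*, 1995.

U. Fayyad and K. Irani. On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 1992.

J. Klusowski. Sparse learning with CART. *NeurIPS*, 2020.

J. Klusowski and P. Tian. Large scale prediction with decision trees. *JASA*, 2024.

A. Linero and Y. Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. *JRSS B*, 2018.

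R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114, 2023.

J. Mourtada, S. Gaïffas, and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 2020.

E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 2015.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

Y. S. Tan, A. Agarwal, and B. Yu. A cautionary tale on fitting decision trees to data from additive models. *AISTATS*, 2022.

Y. S. Tan, J. Klusowski, and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

Z. Xu, Y. Cai, and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.

Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

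## A UNIFORM ESTIMATES

In Appendices A and B, the positive constants $c$ and $C$ depend only on $p$ and $B$. Assume (A1), let $\ell\ge\log n$, and suppose that $nh^p/\ell$ exceeds a large enough constant. For a box $A$ with side lengths $L_1,\dots,L_p$, put
$$\nu(A)=\frac1{n\prod_i\max(L_i,h)},\qquad\nu_j(A)=\frac1{nh\prod_{i\ne j}\max(L_i,h)},$$
$$\Delta_j(\delta)=\delta+\sqrt{\ell\,\nu_j(A)\min(1,\delta/h)}+\ell\,\nu_j(A).$$
Let $\hat D(A)$ and $\hat F(A)$ be the means over $z\in A$ of $n^{-1}\sum_iK(z,X_i)$ and $n^{-1}\sum_iY_iK(z,X_i)$. Then $v=\hat F/\hat D$. This formula also defines $v$ when some sides are single points, and $v(\{x\})=\hat f_{\rm NW}(x)$.

**Lemma 1.** *With probability at least $1-e^{-\ell}$, the following hold for all boxes $A$.*

*(a) $\hat D(A)=w(A)/(n|A|)$ lies in $[1/(2B),2B]$. The value $v(A)$ is within $C\sqrt{\ell\nu(A)}$ of a weighted mean of $f$ over points within distance $h$ of $A$.*

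*(b) Let $A'$ and $A''$ differ from $A$ only in side $j$, and let their $j$th sides lie in a common interval of length $\delta$. Then $|v(A')-v(A'')|\le C\Delta_j(\delta)$.*

*(c) Let $X$ be uniform and $\eta=C\sqrt{\ell/(nh^p)}$. Then $|\hat D(A)-1|\le\eta$ and $|v(A)-\operatorname{mean}_A\bar f|\le C\sqrt{\ell\nu(A)}$. Every split of $A$ satisfies*
$$|\hat\psi-\psi_{\bar f}|\le\eta\,\psi_{\bar f}+C\sqrt{\ell\nu(A)}.$$

*Proof.* With the stated probability, for all boxes $W$ and $\xi\in\{1,Y\}$,
$$\Big|\frac1n\sum_i\xi_i\mathbf 1_W(X_i)-\mathbb E\,\xi\mathbf 1_W(X)\Big|\le C\Big(\sqrt{\frac{|W|\ell}n}+\frac\ell n\Big).\tag{1}$$
To see this, apply Bernstein's inequality and a union bound to boxes with corners on the grid of spacing $1/n$, using the nonnegative weights $1$ and $1+Y$. Any other box lies between two grid boxes whose volumes differ by $O(1/n)$.

Consider the mean of $k(z,x)$ over $z$ in an interval $I$, as a function of $x$.

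- If $|I|\le h$, it is a mixture of sums of three interval indicators, each with coefficient $1/(2h)$ and length at most $2h$.
- If $|I|>h$, it is $|I|^{-1}$ times the probability that the reflection of $x+U_j$ lies in $I$. Conditioning on $U_j$ expresses it as a mixture of sums of at most three interval indicators, each with coefficient $1/|I|$ and length at most $|I|$.

Take products over the features and apply (1) to each term. This gives
$$|\hat D(A)-\operatorname{mean}_A\bar d|+|\hat F(A)-\operatorname{mean}_A\overline{fd}|\le C\sqrt{\ell\nu(A)},\tag{2}$$
which proves (a).

For (b), first let $\delta\le h$. If $|z-z'|\le\delta$, then $k(z,\cdot)-k(z',\cdot)$ is $1/(2h)$ times a signed sum of boundedly many indicators of intervals of length at most $\delta$. The same argument shows that $\hat D(A')-\hat D(A'')$ and $\hat F(A')-\hat F(A'')$ are within $C(\sqrt{\ell\nu_j\delta/h}+\ell\nu_j)$ of their expectations. If $\delta>h$, use (2) instead. The expectations are $O(\delta)$, because $\bar d$ and $\overline{fd}$ are Lipschitz. Since $\hat D\ge1/(2B)$ and $|\hat F|\le\hat D$, part (b) follows.

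For (c), $\bar d=1$, so the first two claims follow from (2). The mass fractions of the children are $1+O(\eta)$ times their volume fractions $q$ and $1-q$. Moreover $q\,\nu(A_L)\le\nu(A)$ and $(1-q)\,\nu(A_R)\le\nu(A)$. Substitution in the score gives the last claim, after enlarging the constant in $\eta$. ∎

**Lemma 2.** *On the event of Lemma 1, suppose that a split of $A$ maximizes the score among all thresholds on feature $j$. If its narrower child has width $\delta$, then*
$$\hat\psi\le C\sqrt{\delta/L_j}\;\Delta_j(\delta).$$

*Proof.* Let $A_1$ be the narrower child and let $q$ be its mass fraction. By Lemma 1(a), $q$ is within constant factors of $\delta/L_j$. If $q\ge1/16$, then $L_j\le C\delta$, and Lemma 1(b) gives the claim.

Otherwise, move the threshold so that $A_1$ grows to a box $A_2$ of mass fraction $4q$. Its width is at most $C\delta$. By optimality,
$$\sqrt{\tfrac{4q}{1-4q}}\,|v(A_2)-v(A)|\le\hat\psi=\sqrt{\tfrac q{1-q}}\,|v(A_1)-v(A)|.$$
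So $|v(A_2)-v(A)|\le\frac12|v(A_1)-v(A)|$. It follows that
$$|v(A_1)-v(A)|\le2|v(A_1)-v(A_2)|\le C\Delta_j(\delta),$$
and the claim follows. ∎

## B PROOF OF MINIMAX ACCURACY

Take $\ell=\log n$ and $h$ as in Theorem 1. Then $nh^{p+2}=\ell$, and $nh^p$ grows polynomially in $n$. Call a box *wide* if some side has length at least $h/\ell^2$.

**Lemma 3.** *Assume (A2), and condition on a design that satisfies (1) for $\xi=1$. For large $n$, the following has probability at least $1-1/n$. Every wide box $A$ whose endpoints are change points, $0$ or $1$ has a split with*
$$\hat\psi^2\ge c\,\nu(A)/\ell^5.$$

*Proof.* There are at most $(2n+2)^{2p}$ such boxes, and they depend only on the design. Fix one, and a feature $j$ with $L=L_j\ge h/\ell^2$. Put $\Pi=\prod_{l\ne j}\max(L_l,h)$ and $R=\lceil(4p+4)\log n\rceil$.

By symmetry, assume that side $j$ contains an interval of length $L/2$ inside $[0,1/2]$. Divide that interval into $R$ pieces $(t_{r-1},t_r]$ of length $b=L/(2R)$. Let $A_r$ be the corresponding slabs of $A$.

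For each $l\ne j$ there is an interval $E_l$, of length at least $\frac12\max(L_l,h)$, on which the mean of $k(z,\cdot)$ over side $l$ is at least $1/(4\max(L_l,h))$. If $L_l\ge h$, take the side itself. Otherwise take the points of $[0,1]$ within $h/2$ of its midpoint. Define the disjoint sets
$$\mathcal I_r=\{i:\ t_{r-1}<X_{ij}-h\le t_{r-1}+b/2,\ \ X_{il}\in E_l\text{ for all }l\ne j\}.$$
They have three properties.

- Points in $\mathcal I_r$ have zero membership in $A_1,\dots,A_{r-1}$, because their kernels on feature $j$ start to the right of $t_{r-1}$.
- For $i\in\mathcal I_r$, the weight $\alpha_i=u_i(A_r)/w(A_r)$ is within constant factors of $1/(n\Pi\max(b,h))$.
- By (1), $|\mathcal I_r|\ge cnb\Pi$. This applies because $nb\Pi\ge nh^p/(2R\ell^2)$ is polynomially large.

Reveal the responses outside $\bigcup_r\mathcal I_r$, and then those in $\mathcal I_1,\mathcal I_2,\dots$ in order. Just before step $r\ge2$, the values $v(A_1),\dots,v(A_{r-1})$ are known. The value $v(A_r)$ is a known quantity plus $\sum_{i\in\mathcal I_r}\alpha_i(Y_i-f(X_i))$. By (A2), this sum has variance
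$$V_r\ge\frac{cb}{n\Pi\max(b,h)^2}\ge\frac{c\,\nu(A)}{R\ell^2}.$$
The second inequality uses $L\ge b$ when $b\ge h$, and $b/h\ge1/(2R\ell^2)$ when $b<h$.

The summands are independent and bounded by $C\sqrt{V_r/|\mathcal I_r|}$. By the Berry–Esseen theorem, for large $n$ the conditional probability that $|v(A_r)-v(A_1)|\le\sqrt{V_r}/4$ is at most $1/2$. Hence, except with probability $2^{1-R}$, some slab has a value at least $c\sqrt{\nu(A)/(R\ell^2)}$ away from $v(A)$.

That slab has mass fraction at least $c/R$. Consider the function of the threshold
$$\hat H(t)=\frac{w(A_L)}{w(A)}\big(v(A_L)-v(A)\big).$$
Across the slab it changes by at least $c\sqrt{\nu(A)/(R^3\ell^2)}$. It vanishes at the ends of side $j$, and $\hat\psi\ge2|\hat H|$ at every interior threshold. So one face of the slab gives the required split. Finally, $2^{1-R}(2n+2)^{2p}\le1/n$ for large $n$. ∎

**Proof of Theorem 1.** Work on the events of Lemmas 1 and 3.

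*Widths.* Let $A$ be a box covered by Lemma 3. Take any unconstrained best split of $A$, on feature $j$, with narrower child of width $\delta$. Write $\nu_j=\nu_j(A)$, so that $\nu(A)=\nu_j\,h/\max(L_j,h)$.

If $\delta\le h$, then $\delta/L_j\le h/\max(L_j,h)$. Lemmas 2 and 3 therefore give
$$c\,\nu_j/\ell^5\le\delta^2+\ell\nu_j\delta/h+\ell^2\nu_j^2.$$
Since $\nu_j\le1/(nh^p)\le h^2$, the last term is negligible. So either $\delta\ge c\sqrt{\nu_j}/\ell^{5/2}$ or $\delta\ge ch/\ell^6$. In both cases $\delta\ge c\sqrt{\nu_j}/\ell^6$, and this bound is trivial if $\delta>h$.

If $k-1$ other sides of $A$ have length at most $h$, then $\nu_j\ge1/(nh^k)=h^{p+2-k}/\ell$. For large $n$ we conclude that
$$\delta\ge h^{(p+2-k)/2}/\ell^7.\tag{3}$$

*Volumes.* Suppose that a box is reached from the root by unconstrained best splits of boxes covered by Lemma 3. Order its sides of length at most $h$ by the time of their last split. When the $k$th of them was last split, the preceding $k-1$ already had their final lengths. So its length obeys (3).

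List the remaining sides afterwards. They obey (3) as well, since $(p+2-k)/2\ge1$ for $k\le p$. Because $\sum_{k=1}^p(p+2-k)/2=p(p+3)/4$, the volume is at least $h^{p(p+3)/4}/\ell^{7p}$. By Lemma 1(a), the mass is at least $m_*$ for large $n$.

*Induction.* We show, from the root down, that every wide node is split by an unconstrained best split at a change point. The ancestors of a wide node are wide, so by induction Lemma 3 covers it. Its best score is therefore positive. By the volume bound, every unconstrained best split is admissible. One of them is at a change point, so the algorithm chooses such a split.

The tree is finite, and hence no leaf is wide.

*Errors.* For the leaf $A$ containing $x$, Lemma 1(a) gives
$$|v(A)-f(x)|\le C\sqrt{\ell/(nh^p)}+2Bh\le Ch.$$
The prediction $\bar T(x)$ averages $T$ within distance $h$ of $x$, so it obeys the same bound.

Now shrink the sides of $A$ to the coordinates of $x$, one at a time. Lemma 1(b), with $\delta=h/\ell^2$ and $\nu_j=h^2/\ell$, bounds each change in value by $Ch/\ell$. This gives the comparison with $\hat f_{\rm NW}$. ∎

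## C PROOF OF THE LOWER BOUND ON SIZE

Write $y=x_p$. The function below presents the features $x_1,\dots,x_{p-1}$ to the tree one at a time. Feature $x_{k+1}$ has zero population score until the tree cuts $y$ near a point $z_k$. A faint signal draws the tree to that cut, but only after side $k$ has shrunk to width $O(\sigma_k)$.

Here $c$ and $C$ depend only on $p$. We choose a small $\gamma>0$, then a large $M\ge1$, then a small $\varepsilon_0\le\gamma/M$, all depending only on $p$. Constants written $C'$ may depend on $\gamma$ and $M$. We work on the event of Lemma 1 with $\ell=\log n$.

### C.1 THE FUNCTION

Set
$$z_1=\tfrac12,\qquad r_1=\tfrac1{40},\qquad z_{k+1}=z_k-\tfrac{11}2r_k,\qquad r_{k+1}=\tfrac1{20}r_k,$$
and let $Z_k(t)=[z_k-tr_k,\,z_k+tr_k]$. Then $Z_{k+1}(10)=[z_k-6r_k,\,z_k-5r_k]$. Let $\kappa=h_0=r_{p-1}/4$.

Let $\phi$ be the odd function that, on $(-\infty,0]$, equals $1$ on $[-6,-5]$, vanishes outside $[-7,-4]$, and is linear on $[-7,-6]$ and $[-5,-4]$. Define
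$$b_1=1,\qquad b_{k+1}(y)=\phi\big((y-z_k)/r_k\big).$$

Choose $\rho\in[\varepsilon,2\varepsilon]$ with $r_{p-1}/\rho$ an integer. Let $e$ be a sine wave of period $\rho$ and amplitude $\rho/8$ on $E=[z_{p-1}+r_{p-1},\,z_{p-1}+2r_{p-1}]$. It vanishes at the ends of $E$ and is zero outside $E$. For $k\le p-1$, put
$$c_k(y)=M\sigma_k\sin\big(\pi(y-z_k)/r_k\big)\mathbf 1_{Z_k(1)}(y)+\mathbf 1\{k=p-1\}\,e(y).$$
With $a(t)=t-\frac12$ and $g_k=\gamma b_k+c_k$, define
$$f(x)=\sum_{k=1}^{p-1}a(x_k)\,g_k(y).$$

Since $M\sigma_k\le\gamma$, we have $|f|\le C\gamma$. The term $a(x_{p-1})e(y)$ is $\frac12$-Lipschitz and the rest is $C\gamma$-Lipschitz. For small $\gamma$, then, $f$ is as required.

Smoothing gives $\bar f=\sum_k\bar a(x_k)\bar g_k(y)$. The function $\bar a$ is nondecreasing, has mean zero, and equals $a$ on $[h,1-h]$. Put $s_k=M\sigma_k+\mathbf 1\{k=p-1\}\varepsilon^2$. Because $h\le r_k/4$, the following hold.

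- **(P1)** On $Z_k(9)$, $\bar g_i=\gamma$ for $i<k$, and $\bar g_k=\gamma+\bar c_k$. The function $\bar c_k$ has integral zero and vanishes outside $Z_k(9/4)$.
- **(P2)** For $j>k$, $\bar g_j$ has integral zero and vanishes outside $Z_k(8)$.
- **(P3)** The primitive $Q_k(t)=\int_0^t\bar c_k$ satisfies $|Q_k(z_k)|\ge cM\sigma_k$ and $|Q_k|\le Cs_k$.

For (P3), note that the primitive of $\bar e$ is $O(\varepsilon^2)$ and vanishes at $z_{p-1}$.

### C.2 THE ORDER OF THE SPLITS

Let $\Omega=[5/8,3/4]^{p-1}\times Z_{p-1}(3)$. A node *meets* $\Omega$ if their intersection has positive volume. A node $A=I_1\times\dots\times I_{p-1}\times J$ that meets $\Omega$ is in *stage $k$* if:

1. $I_j=[0,1]$ for $k<j\le p-1$;
2. $J\supseteq Z_k(8)$, and $\bar b_k\ge0$ on $J$;
3. $|I_j|\le C's_j$ for $j<k$.

The root is in stage 1. Call a node *light* if its mass is less than $2m/\kappa$.

**Lemma 4.** *Suppose that a node $A$ in stage $k$ is not light and is split. Then one of the following holds.*

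*(i) Every child that meets $\Omega$ is in stage $k$.*

*(ii) $|I_k|\le C's_k$ and, if $k\le p-2$, the child that meets $\Omega$ is in stage $k+1$.*

*Proof.* Write $\psi=\psi_{\bar f}$. Call a split *balanced* if both children have volume fraction at least $\kappa$. By Lemma 1(c), balanced splits of $A$ are admissible. Let $\Psi$ be the supremum of $\psi$ over them.

Let $\mu_i$ be the mean of $\bar a$ on $I_i$, so that $\mu_i=0$ for $i>k$. Averaging $\bar f$ over $x_1,\dots,x_{p-1}$ in $A$ gives the function $\varphi(y)=\sum_{i\le k}\mu_i\bar g_i(y)$. With $J=[y_0,y_1]$, a split of $y$ at $t$ has
$$\psi(t)=\frac{|H(t)|}{\omega(t)},\qquad H(t)=\int_{y_0}^t(\varphi-\operatorname{mean}_J\varphi),\qquad\omega(t)=\sqrt{(t-y_0)(y_1-t)}.$$
By (P1), $H$ equals an affine function plus $\mu_kQ_k$ on $Z_k(9)\cap J$.

The graph of $\omega$ is a semicircle of radius at most $1/2$, so $\omega\le1/2$ and $\omega''\le-2$. Let $t_-\le t-\kappa$ and $t_+\ge t+\kappa$ be balanced thresholds. At $t$, the chord of $\omega$ between them is at most $\omega(t)-\kappa^2\le(1-2\kappa^2)\omega(t)$. Consequently, if $H(t)$ is within $\zeta$ of the chord of $H$ between $t_-$ and $t_+$, then
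$$\psi(t)\le(1-2\kappa^2)\Psi+\zeta/\omega(t).\tag{4}$$

*Step 1: the available score.* By condition 2 and (P1), the mean of $\bar g_k$ on $J$ is at least $16\gamma r_k$. The means of $\bar a$ on the two halves of $I_k$ differ by at least $|I_k|/4$. Indeed, if $|I_k|<1/8$, then $\bar a=a$ on $I_k$, since $I_k$ meets $[5/8,3/4]$. Otherwise the difference is at least $|I_k|/2-2h$. The midpoint split of $I_k$ therefore gives
$$\Psi\ge c\gamma|I_k|.\tag{5}$$

We claim also that $\Psi\ge cM\sigma_k$. If $|I_k|\ge1/16$, this follows from (5). Otherwise $\mu_k\ge1/16$, and
$$H(z_k)-\tfrac12\big(H(z_k-3r_k)+H(z_k+3r_k)\big)=\mu_kQ_k(z_k).$$
All three thresholds are balanced, so (P3) proves the claim.

*Step 2: the chosen split is nearly best.* Conditions 1 and 2 give $\nu(A)\le C/(nh^k)$. The additive error in Lemma 1(c) is thus at most $C\sigma_k\le C\Psi/M$, and $\eta\le C\varepsilon_0$. For large $M$ and small $\varepsilon_0$, the split chosen by the algorithm satisfies
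$$\psi>(1-\kappa^2)\Psi.\tag{6}$$

*Step 3: excluded splits.* By (P2), a split on $x_j$ with $k<j\le p-1$ has $\psi=0$. This contradicts (6).

Next consider a split of $y$ at $t\in Z_k(8)\setminus Z_k(3)$. By (P1), $\varphi$ is constant on $[t-2\kappa,t+2\kappa]$. If $t$ is at least $2\kappa$ from both ends of $J$, then (4) applies with $t_\pm=t\pm\kappa$ and $\zeta=0$. This contradicts (6).

If $t-y_0<2\kappa$, then $H(u)$ is proportional to $u-y_0$ on $[y_0,t+2\kappa]$. So $\psi(t+\kappa)\ge\sqrt{3/2}\,\psi(t)$. The threshold $t+\kappa$ is balanced, which again contradicts (6). The other end of $J$ is symmetric.

*Step 4: the remaining splits.* A split on $x_j$ with $j\le k$, or on $y$ outside $Z_k(8)$, gives (i).

For a split of $y$ at $t\in Z_k(3)$, apply (4) with $t_\pm=z_k\pm4r_k$. By (P3) we may take $\zeta=Cs_k$, and $\omega(t)\ge5r_k$. Together with (6), this gives $\Psi\le Cs_k$. Then (5) gives $|I_k|\le C's_k$.

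If $k\le p-2$, the child that meets $\Omega$ has $y$-side $[y_0,t]$. This interval contains $Z_{k+1}(8)$. It also ends before the negative part of $\bar b_{k+1}$ begins. So (ii) holds. ∎

### C.3 COUNTING THE LEAVES

Let $\chi$ be the indicator of $[21/32,23/32]^{p-1}$, and let $\Phi(x)=\chi(x_1,\dots,x_{p-1})e(y)$. For $y\in E$, $f$ equals $a(x_{p-1})e(y)$ plus a term independent of $y$. Hence
$$\langle f,\Phi\rangle\ge c_0\rho^2,\qquad\|\Phi\|_2\le\rho,\tag{7}$$
where $c_0>0$ depends only on $p$.

By symmetry of the kernel, $\langle\bar T,\Phi\rangle=\langle T,\bar\Phi\rangle$. Both $\Phi$ and $\bar\Phi$ are supported in $\Omega$ and have the form $\chi'e'$ with $0\le\chi'\le1$. In both cases $e'$ has integral zero, and its integral over any interval is at most $\rho^2$ in absolute value. We bound $\langle T,\chi'e'\rangle$ for a pruning with $N$ leaves.

Call a node *thin* if $|I_j|\le C's_j$ for all $j\le p-1$. Descend from the root through the nodes that meet $\Omega$. Stop at the first node that is a leaf, light or thin. By Lemma 4, every node visited is in some stage, so its $y$-side contains $Z_{p-1}(8)$. Thus almost every line in the $y$ direction crosses $\Omega$ inside a single stopping node.

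By Lemma 1(c), all node values are at most $C\gamma$ in absolute value. Consider the integral of $Te'$ along one such line.

- If the stopping node is a leaf or is light, it contains at most $2/\kappa$ leaves. The integral is at most $C\gamma\rho^2$ in absolute value.
- If it is thin, subtract from $T$ the constant $u=\gamma\sum_k\bar a(x_k)$ determined by the line. This does not change the integral. At most two leaves on the line meet $\Omega$ and extend beyond $Z_{p-1}(9)$, and they contribute at most $C\gamma\rho^2$. On every other leaf of the line that meets $\Omega$, (P1) and thinness give $|\bar f-u|\le C'\varepsilon$. Since $\sigma_p\le\varepsilon$, the value of that leaf is within $C'\varepsilon$ of $u$. Each such leaf contributes at most $C'\varepsilon\rho^2$.

A leaf below a thin node has cross-section at most $C's_1\cdots s_{p-1}$. Integrating over the lines gives
$$|\langle T,\chi'e'\rangle|\le C\gamma\rho^2+C'N\varepsilon\rho^2\,s_1\cdots s_{p-1}.$$

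Choose $\gamma$ so that $C\gamma\le c_0/4$. Under the leaf bound of Theorem 2, with a small enough constant, the second term is also at most $c_0\rho^2/4$. By (7), both $\langle f-T,\Phi\rangle$ and $\langle f-\bar T,\Phi\rangle$ are then at least $c_0\rho^2/2$. The Cauchy–Schwarz inequality shows that both errors are at least $c_0\varepsilon/2$. The event of Lemma 1 does not depend on $m$ or on the pruning, which completes the proof. ∎

## D PROOF OF THE SPARSE BOUND

Let $S$ be the set of relevant features, and let $\ell=\log(np)$. For each $j\notin S$, apply Lemma 1 in dimension $s+1$ to the features $S\cup\{j\}$. If $p=s$, apply it in dimension $s$. The assumption $\tau^2\le h$ says that $nh^{s+1}\ge C_0^2\ell$, so the lemma applies when $C_0$ is large. All these events hold together with probability at least $1-1/n$.

*Features.* Suppose that a node $A$ is restricted only in $S$. Its memberships are the same as in the lower-dimensional problems, and $\nu(A)\le1/(nh^s)$. A split on $j\notin S$ has $\psi_{\bar f}=0$. By Lemma 1(c), its score is at most $C\tau/C_0$, which is at most $\tau$ for large $C_0$. By induction, the tree splits only on $S$.

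*Size.* For a chosen split, $\nu_j(A)\le1/(nh^s)$. Lemma 2 gives $\tau<C(\delta+\tau/C_0)$. For large $C_0$, both children therefore have width at least $c\tau$. So the tree has at most $(C/\tau)^s$ leaves.

*Error.* Let $A$ be a leaf, and write $\|\varphi\|_A^2=\operatorname{mean}_A\varphi^2$. Every split of $A$ has $\hat\psi\le\tau$, so $\psi_{\bar f}\le C\tau$ by Lemma 1(c).

For a fixed split, $\psi_\varphi$ is the absolute inner product of $\varphi$ with a step function of unit $\|\cdot\|_A$ norm. Hence $\psi_f\le C\tau+\|f-\bar f\|_A$. SID now gives
$$\|f-\operatorname{mean}_Af\|_A\le\lambda^{-1/2}\big(C\tau+\|f-\bar f\|_A\big).$$
Lemma 1(c) also gives $|v(A)-\operatorname{mean}_Af|\le\tau+\|f-\bar f\|_A$. Add these two bounds, square, multiply by $|A|$, and sum over the leaves. ∎
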